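# Tight Sliding Window Ratios for Remote-Edge and Remote-Clique Diversity in the Distance-Oracle Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In sliding window diversity maximization, points of a metric space arrive one at a time, and we must maintain $k$ well-spread points among the last $w$. Borassi, Epasto, Lattanzi, Vassilvitskii and Zadimoghaddam (PODS 2019) gave a general reduction for sliding window maximization. They obtained the ratio $\zeta/5-\epsilon$ for ten diversity objectives, where $\zeta\le1$ is the ratio of an offline algorithm.

We strengthen their reduction and determine the best ratio for two of these objectives. For any metric with distances in a known range $[1,\Delta]$, we give the following deterministic algorithms.

- For **remote-edge** (max-min diversity), we obtain $1/3-\epsilon$ in polynomial time and $O(k^2\epsilon^{-1}\log\Delta)$ space.
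- For **remote-clique** (max-sum diversity), we obtain $1/(2+\gamma_k)-\epsilon$, where $\gamma_k=\lfloor k^2/4\rfloor/\binom k2$. This tends to $2/5-\epsilon$ as $k$ grows. For fixed $\epsilon$, the time is polynomial and the space is $O(k\log\Delta)$.

For every $k\ge2$, both ratios are optimal up to $\epsilon$ among randomized distance-oracle algorithms that hold at most $\sqrt w/(10k)$ points. We also obtain $1/3-\epsilon$ for all ten objectives, using $(k/\epsilon)^{O(k^2)}\log\Delta$ space.

## 1 Introduction

A streaming algorithm reads its input once and remembers little of it. When old data loses its relevance, the usual model is the *sliding window* [9]: a solution may use only the last $w$ items, and the space should be much smaller than $w$. The difficulty is that an item may expire after it has been used to justify discarding others.

**Sliding Window Frameworks.** Borassi et al. [4] address this difficulty through *mergeable summaries*, which combine separately computed summaries of two consecutive substreams. Their main theorem turns an $\alpha$-approximate, $(\alpha',\beta)$-mergeable summary into a sliding window algorithm with ratio $\min(\alpha',\alpha\beta/(1+\delta))$.

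For ten diversity objectives they give the ratio $\zeta/5-\epsilon$. This is $1/5-\epsilon$ with unlimited time. With the polynomial-time $1/2$-approximations for remote-edge [18] and remote-clique [15], it is $1/10-\epsilon$. They ask for tighter constants and for lower bounds.

**Our Results.** We replace merging by an operation that we call a *relay*. A relay inspects the summaries of several nested suffixes and chooses one gap between their start times. It then builds a structure that answers all future queries starting in that gap. It has to succeed for only one gap, which allows extremal arguments: we use Hall's theorem for remote-edge and Ramsey's theorem for the other objectives.

Theorem 3.3 turns a relay into a sliding window algorithm. It implies the main theorem of [4] with a sharper ratio (Corollary 3.4). Our main contribution is the construction of relays for diversity, with matching lower bounds for remote-edge and remote-clique. Table 1 lists the results.

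| Objective | Approx. (prev.) | Space (prev.) | Approx. (here) | Space (here) |
|---|---|---|---|---|
| Remote-edge | $\zeta/5$ [4] | $O(k\log^2\Delta)$ | $1/3$, tight | $O(k^2\log\Delta)$ |
| | $1/4$, implicit in [14] | $O(k^2\log\Delta)$ | | |
| Remote-clique | $\zeta/5$ [4] | $O(k^2\log^2\Delta)$ | $\frac1{2+\gamma_k}\to\frac25$, tight | $O(k\log\Delta)$ |
| Remote-bipartition | $\zeta/5$ [4] | $O(k^2\log^2\Delta)$ | $4/15$ | $O(k\log\Delta)$ |
| Remote-star | $\zeta/5$ [4] | $O(k^2\log^2\Delta)$ | $1/5$ | $O(k\log\Delta)$ |
| All ten objectives | $\zeta/5$ [4] | $O(k^2\log^2\Delta)$ | $1/3$ | $k^{O(k^2)}\log\Delta$ |

*Table 1: Results for general metrics and general $k$. Here $\epsilon$ is fixed, and an additive $-\epsilon$ is omitted from the ratios. Our algorithms run in polynomial time except in the last row. "Tight" refers to Theorem 6.1.*

**Roadmap.** Section 2 discusses earlier work, and Section 3 proves the reduction. Section 4 applies it to subadditive functions and remote-edge. Section 5 develops a refined summary for general diversity objectives and remote-clique. Section 6 proves the lower bounds.

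## 2 Related Work

**Histograms.** Exponential histograms [9] and smooth histograms [5] keep a sparse list of checkpoints in the stream. Krauthgamer and Reitblat [17] extend the latter to estimating subadditive functions. Our reduction also keeps and prunes checkpoints.

**Diversity maximization.** The objectives we consider were studied offline in [7] and through composable coresets in [16]. In insertion-only streams, a greedy net gives $1/2-\epsilon$ for remote-edge [19]. Better ratios are known in low dimension, for insertion-only streams [6] and for Euclidean sliding windows [10]. Those algorithms use space exponential in the dimension.

**Diameter.** For $k=2$, remote-edge and remote-clique both become the diameter. Cohen-Addad, Schwiegelshohn and Sohler [8] obtain $1/3-\epsilon$ in this case. They also show that beating $1/3$ takes $\Omega(w^{1/3})$ points in the distance-oracle model.

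**Recent Developments.** The closest work to ours is the $(4+\epsilon)$-approximation for sliding window $k$-center of Giliberti, Hajiaghayi and Monemizadeh [14]. Run with $k-1$ centers at scale $\mu$, it either finds $k$ points separated by $\mu$ or covers the window by $k-1$ balls of radius $2\mu$. This implies $1/4-\epsilon$ for remote-edge.

Their algorithm keeps two greedy scans at each checkpoint. One starts afresh, and the other is seeded during pruning, so that errors do not compound. Algorithm 1 is an abstract form of this design. Our lower bound shares its random hidden phase and its coupling argument with theirs. The rules by which we choose seeds are different, and they account for the improved ratios.

**Other tools.** The exchange step in Section 4.2 is the classical one behind Berge's matching characterization of maximum independent sets [3]. Trees of partial solutions that branch on rounded values were used for submodular maximization in [13]. Lemma 5.10 follows standard approximation schemes for dense and metric problems [2, 11, 12].

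## 3 A General Approach Based on Relays

The stream is $x_1,x_2,\dots$, the current time is $n$, and $[a,b]$ denotes the items arriving at times $a,\dots,b$. As in [4], we maximize a nonnegative function $f$ and assume that the problem is *monotone*: a solution feasible for an input remains feasible for every larger input. We assume that every nonzero optimum $\mathrm{OPT}[a,b]$ lies in a known range $[m,M]$.

Space counts stored items and words, where a word holds a timestamp, a number or a pointer. Expired items may be stored, but they may not be output.

**Definition 3.1 (Server).** Fix a ratio $\rho$ and a threshold $\lambda$. A *server* for a set $I$ of start times is a data structure that is created at a time $c\ge\max I$ and reads all later items. Given $t\in I$ at any time $n\ge c$, it returns either nothing or a solution feasible for $[t,n]$. If $\mathrm{OPT}[t,n]\ge\lambda$, it must return a solution of value at least $\rho\lambda$.

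For example, a fixed solution for $[t,c]$ of value at least $\rho\lambda$ is a server for all start times up to $t$.

**Definition 3.2 (Relay summary).** A *$(\rho,r)$-relay summary of size $s$* consists, for each $\lambda$, of an insertion-only summary $Z$ and a procedure Relay with the following properties.

1. The summary started at time $t$ is a server for $\{t\}$.
2. Given $Z[t_0,c],\dots,Z[t_r,c]$ with $t_0<\dots<t_r\le c$, Relay returns an index $0\le i<r$ and a server for $\{t_i,\dots,t_{i+1}\}$.
3. Every summary and server uses space at most $s$, and Relay uses space $O(rs)$.

Fix $\delta>0$. We run the following algorithm for each threshold $\lambda=m(1+\delta)^j\le M$, where $j\ge0$ is an integer.

> **Algorithm 1.**
>
> **State.** Checkpoints $1=u_0<\dots<u_p=n$. Checkpoint $u_j$ holds $Z[u_j,n]$ and a server for the start times in $(u_{j-1},u_j]$, where $u_{-1}=0$.
>
> **When $x_n$ arrives:**
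> 1. Feed $x_n$ to all summaries and servers.
> 2. Append the checkpoint $n$. Start a summary with $x_n$, and use a copy as its server.
> 3. If $p=2r$, call Relay on the summaries at $u_0,u_2,\dots,u_{2r}$, and let $i$ be the returned index. Delete $u_{2i+1}$. Replace the server at $u_{2i+2}$ by the returned server.

To answer a query with start time $t$, we ask the responsible server at each threshold and output the best solution returned.

**Theorem 3.3 (Sliding windows from relays).** *A $(\rho,r)$-relay summary of size $s$ gives a sliding window algorithm with ratio $\rho/(1+\delta)$ and space $O(rs(1+\log_{1+\delta}(M/m)))$. The guarantee holds for all window lengths simultaneously.*

*Proof.* Steps 1 and 2 preserve the stated invariant by property 1. In Step 3, the new server is valid for every start time from $u_{2i}$ to $u_{2i+2}$. It therefore covers both merged intervals. Step 3 also ensures that there are never more than $2r+1$ checkpoints, which gives the space bound.

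Every returned solution is feasible. If $\mathrm{OPT}[t,n]>0$, some threshold satisfies $\lambda\le\mathrm{OPT}[t,n]<(1+\delta)\lambda$. Its server returns a solution of value at least $\rho\lambda$. ∎

We now compare this theorem with Theorem 3.9 of [4]. There, a summary $Z$ with decoder $z$ is *$\alpha$-approximate* if $f(z(Z(X)))\ge\alpha\,\mathrm{OPT}(X)$ for every $X$.

It is *$(\alpha',\beta)$-mergeable* if it also has a composer with the following property. Given $Z(A)$, $Z(B)$ and the start of a suffix $A^t$ of $A$, the composer yields a solution feasible for $A^t\cup B$. This solution is $\alpha'$-approximate whenever $f(z(Z(A)))\le\beta\,\mathrm{OPT}(A^t\cup B)$.

**Corollary 3.4.** *An $\alpha$-approximate, $(\alpha',\beta)$-mergeable summary of size $s$ gives the ratio $\min(\alpha,\alpha',\beta/(1+\delta))$ in space $O(s(1+\log_{1+\delta}(M/m)))$.*

*Proof.* Take $r=2$ and $\rho=\min(\alpha,\alpha',\beta)$. Property 1 is immediate. For property 2, let $A=[t_1,c]$. If $f(z(Z(A)))\ge\beta\lambda$, this solution serves $\{t_0,\dots,t_1\}$.

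Otherwise, freeze $Z(A)$, summarize the later items as $B$, and serve $\{t_1,\dots,t_2\}$ with the composer. Its hypothesis holds whenever $\mathrm{OPT}[t,n]\ge\lambda$.

At the threshold used in the proof of Theorem 3.3, the output therefore has value at least $\min(\alpha\,\mathrm{OPT},\alpha'\,\mathrm{OPT},\beta\lambda)$. ∎

This removes a factor $\alpha$ from the term $\alpha\beta/(1+\delta)$. Theorem 5.4 of [4] avoids that factor for a different, threshold-dependent notion of summary. Our larger gains come from taking $r>2$.

## 4 Examples of Applications

### 4.1 Subadditive Function Maximization

Consider a nonnegative subadditive function under a downward closed constraint. Lemma 4.1 of [4] states that any $\alpha$-approximate summary for this problem is $(\alpha/2,\alpha/2)$-mergeable. Corollary 3.4 thus gives the ratio $\alpha/(2(1+\delta))$, in place of their $\alpha^2/(2(1+\delta))$.

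### 4.2 Diversity Maximization

From now on, items are points of a metric space, and a solution consists of exactly $k\ge2$ items. Distances between distinct items lie in $[1,\Delta]$, where $\Delta\ge2$ is known. The distance between two stored items can be evaluated in unit time. We take $1/\epsilon\ge20$ to be an integer and set $\delta=\epsilon$. Losses of $O(\epsilon)$ are absorbed by rescaling $\epsilon$.

**Definition 4.1.** Let $\mathcal H$ be a family of loopless multigraphs on $\{1,\dots,k\}$, each with at least one edge, that is closed under relabeling. Its *diversity objective* is
$$f(\{y_1,\dots,y_k\})=\min_{H\in\mathcal H}\frac1{|E(H)|}\sum_{ij\in E(H)}d(y_i,y_j).$$
Let $\gamma(f)\le1$ be the largest fraction of the edges of any $H\in\mathcal H$ that cross a cut.

Single edges give *remote-edge*, with $\gamma=1$. The complete graph gives *remote-clique*, with $\gamma=\gamma_k\ge1/2$. Spanning stars give *remote-star*, and balanced complete bipartite graphs give *remote-bipartition*.

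The other six objectives of [4] are remote-tree, -cycle, -$t$-trees, -$t$-cycles, -pseudoforest and -matching. They have this form under the normalization used there, which does not affect ratios. In all cases we can take $m=1$ and $M=\Delta$.

#### 4.2.1 Solving remote-edge

**Constructing the summary.** Let $\mu=\lambda/3$. A set is *separated* if its pairwise distances are at least $\mu$. The *greedy extension* of a separated set adds each arriving item that keeps it separated, until it has $k$ items. Our summary is the greedy extension of the empty set.

Replacing the centers of a summary by newer points loses accuracy. The next lemma limits this loss when distinct centers receive distinct replacements.

**Lemma 4.2.** *Suppose that every item of $[t,c]$ is at distance less than $\mu$ from a member of $D$. Let $T$ be separated with $|T|<k$. Let $\phi:D\to T$ be injective, with $d(x,\phi(x))<\mu$ for all $x\in D$. If $\mathrm{OPT}[t,n]\ge3\mu$, the greedy extension $T^+$ of $T$ by $x_{c+1},\dots,x_n$ has $k$ items.*

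*Proof.* Suppose that $|T^+|<k$, and map an optimal solution into $T^+$ as follows. For an item that arrived by time $c$, choose $x\in D$ at distance less than $\mu$ and map the item to $\phi(x)$. It moves by less than $2\mu$. Map each later item to a member of $T^+$ at distance less than $\mu$, which exists by the greedy rule.

Two optimal items must have the same image. If both arrived by time $c$, injectivity shows that they chose the same $x$. Their distance is then less than $2\mu$. Otherwise their distance is less than $2\mu+\mu$. Both cases contradict $\mathrm{OPT}[t,n]\ge3\mu$. ∎

**Lemma 4.3.** *Remote-edge has a $(1/3,k)$-relay summary of size $O(k)$.*

*Proof.* Property 1 is Lemma 4.2 with $c=t-1$ and $D=T=\emptyset$.

For property 2, write $D_i=Z[t_i,c]$. If some $D_i$ with $i\ge1$ has $k$ items, it serves $\{t_0,\dots,t_1\}$. Otherwise, for each $i\ge1$, every item of $[t_i,c]$ is at distance less than $\mu$ from a member of $D_i$.

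We construct separated sets $T_i\subseteq[t_i,c]$ for decreasing $i$, starting from $T_k=D_k\ne\emptyset$. Given $T_{i+1}$, form the bipartite graph between $D_i$ and $T_{i+1}$ that joins items at distance less than $\mu$. An item belonging to both sets appears on both sides, and its two copies are adjacent.

*Case 1: some matching covers $D_i$.* Return $i$ and the greedy extension of $T_{i+1}$. All its items arrive at or after $t_{i+1}$. By Lemma 4.2, it serves $\{t_i,\dots,t_{i+1}\}$.

*Case 2: no matching covers $D_i$.* Hall's theorem gives a set $U\subseteq D_i$ whose neighborhood satisfies $|N(U)|<|U|$. Put
$$T_i=(T_{i+1}\setminus N(U))\cup U.$$
Both parts are separated, and all distances between them are at least $\mu$. Hence $T_i$ is separated and $|T_i|>|T_{i+1}|$. If $|T_i|\ge k$, return $k$ of its items as a server for $\{t_0,\dots,t_1\}$. Otherwise continue with $i-1$.

Since $|T_i|\ge k-i+1$, the procedure returns at $i=1$ at the latest. ∎

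A relay computes at most $k$ bipartite matchings on $O(k)$ vertices each. Theorem 3.3 now gives the following.

**Theorem 4.4.** *Remote-edge has a deterministic $(1/3-\epsilon)$-approximation over sliding windows, with space $O(k^2\epsilon^{-1}\log\Delta)$ and update time $O(k^4\epsilon^{-1}\log\Delta)$.*

## 5 Refined Approach for Diversity Maximization

The algorithms of [4] move each optimal point by up to $2\mu$, so a distance can shrink by $4\mu$. Here we split the optimum into two parts. Distances within a part will shrink by about $\mu$, and distances between the parts by about $2\mu$. The construction works with sets of items, which will let us keep the space linear in $k$ for remote-clique.

### 5.1 The Summary and Its Relay

Fix a scale $\mu>0$ and integers $q\ge1$ and $h\ge2$, and let $\eta=\epsilon\mu$. For distributions $P,Q$ on items, let $d(P,Q)$ be the expected distance between independent samples. We identify a set with its uniform distribution, and an item with its singleton. This extension of $d$ satisfies the triangle inequality, although $d(P,P)$ may be positive.

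**Definition 5.1.** A *block* is a set of $q$ items. A *witness* is a list of $h$ blocks, with repetitions allowed, in which any two entries are at distance at least $\mu$.

**Constructing the summary.** A *net* holds a list of blocks and a buffer, both initially empty. It discards an arriving item $x$ if $d(x,Y)<\mu$ for one of its blocks $Y$, and otherwise puts $x$ in the buffer. Whenever the buffer has $q$ items, they leave it and form a new block. By averaging, different blocks of a net are at distance at least $\mu$.

A *forest* consists of nodes labeled by tuples of at most $h$ blocks. A node $(Y_1,\dots,Y_j)$ with $j<h$ reads each item $x$ that arrives after the node's creation, and computes the *signature*
$$\big(\lfloor d(x,Y_1)/\eta\rfloor,\dots,\lfloor d(x,Y_j)/\eta\rfloor\big).$$
The node keeps a separate net for each signature it has seen, and feeds $x$ to the corresponding net. When one of these nets forms a block $Y$, the node creates the child $(Y_1,\dots,Y_j,Y)$.

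A forest starts from a set of roots, always including the empty tuple. As soon as any net has $h$ blocks, the forest *stops* and keeps only this witness. Until then, it never removes a stored item.

Our summary $Z$ is the forest whose only root is the empty tuple. The blocks in any of its labels are disjoint, because each arrives entirely after the preceding one.

**Lemma 5.2.** *A forest with $g$ roots has at most $g(h/\epsilon)^{O(h^2)}$ nodes and uses space $gq(h/\epsilon)^{O(h^2)}$.*

*Proof.* The empty root has a single net, which reads every item read by any node. This net has at most $h$ blocks and stores at most $hq$ items.

If it discards $x$ because $d(x,Y)<\mu$, then $|d(x,Y')-d(Y,Y')|<\mu$ for every block $Y'$. Given $Y$, each signature coordinate of $x$ therefore has at most $3/\epsilon$ possible values. Thus, at any node, the items discarded by the empty root have at most $h(3/\epsilon)^h$ signatures.

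The net of each such signature stores at most $hq$ items. All other nets of the node together store at most $hq$ items. With $B=h^2(3/\epsilon)^h+h$, the nets of a node thus hold at most $Bq$ items, and the node has at most $B$ children. The depth is at most $h$. ∎

**Lemma 5.3.** *Let $(Y_1,\dots,Y_e)$ be a node of a forest that has not stopped. Suppose that $o_{e+1},\dots,o_j$ have arrived in this order since the node was created, where $j\le h$. Assume that $q=1$ or that the forest stores none of these items. Then the forest has a node $(Y_1,\dots,Y_j)$ extending the given label such that, for all $e<l\le j$ and $i<l$,*
$$d(o_l,Y_l)<\mu\qquad\text{and}\qquad d(Y_i,Y_l)\ge d(Y_i,o_l)-\eta.$$

*Proof.* Inductively, the node $(Y_1,\dots,Y_{l-1})$ exists before $o_l$ arrives, and feeds $o_l$ to one of its nets. If the net discards $o_l$, let $Y_l$ be a block responsible for this. Otherwise $o_l$ is stored, so $q=1$, and we take $Y_l=\{o_l\}$.

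In both cases $d(o_l,Y_l)<\mu$, and the child exists once $o_l$ has been processed. Every $y\in Y_l$ has the same signature as $o_l$, so $d(Y_i,y)\ge d(Y_i,o_l)-\eta$. Averaging over $y$ completes the step. ∎

**The relay.** Write $Z_a=Z[t_a,c]$. The *pattern* of a label $(Y_1,\dots,Y_j)$ consists of its length and the numbers $\lfloor d(Y_i,Y_l)/\eta\rfloor$ for $i<l$. Two labels $(Y_i)$ and $(Y'_i)$ are *twins* if they have the same pattern and $d(Y_i,Y'_i)<\mu$ for every $i$. Set
$$r=1+h^{h+1}(5/\epsilon)^{h^2}\,h^{h^2}.$$

**Lemma 5.4.** *Suppose that no witness can be formed from the blocks of $Z_1,\dots,Z_r$. Then there is an index $1\le a<r$ such that every label of $Z_a$ has a twin in one of $Z_{a+1},\dots,Z_r$.*

*Proof.* From these blocks, greedily form a maximal list whose entries are pairwise at distance at least $\mu$, allowing repetitions. It has fewer than $h$ entries. By maximality, every block can be assigned to an entry at distance less than $\mu$.

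Once the entries assigned to $Y_i$ and $Y_l$ are known, $d(Y_i,Y_l)$ is confined to an interval of length $4\mu$. Its rounding then has at most $5/\epsilon$ values. So nonempty labels have at most $h^{h+1}(5/\epsilon)^{h^2}$ patterns.

Suppose the claim fails. For each $1\le a<r$, choose a label $Y^a$ of $Z_a$ with no later twin. It is nonempty, since every $Z_b$ contains the empty label. At least $h^{h^2}$ of the chosen labels share a pattern.

No two of these labels are twins. We can therefore color each pair $\{a,b\}$ of their indices by a coordinate $i$ with $d(Y^a_i,Y^b_i)\ge\mu$. By the standard Ramsey bound, every $h$-coloring of the pairs of an $h^{h^2}$-element set has a monochromatic subset of size $h$. If its color is $i$, the corresponding blocks $Y_i^a$ form a witness, a contradiction. ∎

Relay first searches for a witness among the blocks of $Z_1,\dots,Z_r$. If it finds one, it returns a structure storing that witness, for the start times $t_0,\dots,t_1$.

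Otherwise none of these summaries has stopped, and Relay finds the index $a$ of Lemma 5.4. For the start times $t_a,\dots,t_{a+1}$, it returns a structure with two parts:

- a frozen copy of all items stored by $Z_1,\dots,Z_r$;
- a forest that reads the items after time $c$, whose roots are all the labels of $Z_{a+1},\dots,Z_r$.

By Lemma 5.2, each summary or returned structure has size $q(h/\epsilon)^{O(h^2)}$. It answers a query $t$ by solving the offline problem on its stored items in $[t,n]$.

The next lemma will show that these structures are servers. For a returned structure, call an item *early* if it arrived by time $c$, and *late* otherwise. For a summary, all items are late.

**Lemma 5.5.** *Query a summary or returned structure at time $n$ with one of its start times $t$. Suppose that it stores no witness within $[t,n]$. Let $A\subseteq[t,n]$ have at most $h$ items, and assume that $q=1$ or that the structure stores no item of $A$. Then it stores disjoint blocks $Y(o)\subseteq[t,n]$, for $o\in A$, such that:*

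1. *$d(o,Y(o))<2\mu$ if $o$ is early, and $d(o,Y(o))<\mu$ if $o$ is late;*
2. *for distinct $o,o'\in A$,*
$$d(Y(o),Y(o'))\ge d(o,o')-(1+2\epsilon)\mu-\mu\cdot\mathbf 1[\text{exactly one of }o,o'\text{ is early}].$$

*Proof.* The structure has a forest that has not stopped, since otherwise it would store a witness within $[t,n]$. List $A$ in arrival order as $o_1,\dots,o_j$, and let $o_1,\dots,o_e$ be the early items.

If $e>0$, these items lie in $[t_a,c]$. Apply Lemma 5.3 to the empty root of $Z_a$ at time $c$. Its hypothesis holds because the structure keeps every item of $Z_a$. We obtain a label $(X_1,\dots,X_e)$ with $d(o_i,X_i)<\mu$ and, for $i<l\le e$,
$$d(X_i,X_l)\ge d(X_i,o_l)-\eta\ge d(o_i,o_l)-\mu-\eta.$$
This label has a twin $(Y_1,\dots,Y_e)$ among the roots of the structure's forest. The twin lies in $[t_{a+1},c]\subseteq[t,n]$ and satisfies
$$d(o_i,Y_i)<2\mu,\qquad d(Y_i,Y_l)\ge d(o_i,o_l)-\mu-2\eta.$$
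If $e=0$, take the empty root instead.

Now apply Lemma 5.3 to this root and the late items, and set $Y(o_i)=Y_i$. For $l>e$ and $i<l$, we get $d(o_l,Y_l)<\mu$ and
$$d(Y_i,Y_l)\ge d(o_i,o_l)-d(o_i,Y_i)-\eta.$$
This proves both claims. The blocks are disjoint because each arrives after the preceding one. ∎

### 5.2 Solving All Diversity Objectives

**Theorem 5.6.** *Every diversity objective $f$ has a deterministic sliding window algorithm with ratio $1/(2+\gamma(f))-\epsilon\ge1/3-\epsilon$ and space $(k/\epsilon)^{O(k^2)}\log\Delta$.*

*Proof.* Take $q=1$, $h=k$ and $\mu=\lambda/(2+\gamma(f))$, and answer queries by exhaustive search. Suppose that $\mathrm{OPT}[t,n]\ge\lambda$.

A stored witness within $[t,n]$ is a solution of value at least $\mu$. If there is none, apply Lemma 5.5 to an optimal solution. We obtain $k$ distinct stored items. On these items, every $H\in\mathcal H$ has average edge length at least
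$$\lambda-(1+2\epsilon)\mu-\gamma(f)\mu=(1-2\epsilon)\mu.$$
We thus have a relay summary with $\rho=(1-2\epsilon)/(2+\gamma(f))$, and Theorem 3.3 applies. ∎

### 5.3 Solving Remote-Clique in Space Linear in $k$

Let $f$ be remote-clique, and assume for now that $k\ge\epsilon^{-3}$. Choose
$$h=1/\epsilon,\qquad q=k/\epsilon,\qquad\mu=2\lambda/5.$$
For fixed $\epsilon$, every structure now has size $O(k)$. We show that it supports a good fractional solution, which the following lemma rounds.

**Lemma 5.7.** *Let $\nu$ be a distribution whose support has at least $k$ items, each of mass at most $(1+\epsilon)/k$. Then some $k$ items of its support have value at least $(1-5\epsilon)d(\nu,\nu)$.*

*Proof.* Select each item $x$ independently with probability $(1-2\epsilon)k\nu(x)\le1$. For a fixed pair of items, the number of other selected items has mean at most $(1-2\epsilon)k$ and variance at most $k$. Since $\epsilon k\ge2$, Chebyshev's inequality shows that this number exceeds $k-2$ with probability at most $1/(\epsilon^2k)\le\epsilon$.

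Replace the selection by the empty set if it has more than $k$ items. Its expected sum of pairwise distances is then at least
$$(1-\epsilon)(1-2\epsilon)^2\,\frac{k^2}2\,d(\nu,\nu)\ge(1-5\epsilon)\binom k2d(\nu,\nu).$$
Take an outcome attaining this bound and pad it to $k$ items. ∎

**Lemma 5.8.** *Query a summary or returned structure with one of its start times $t$. If $\mathrm{OPT}[t,n]\ge\lambda$, its stored items in $[t,n]$ contain a solution of value at least $(1-11\epsilon)\mu$.*

*Proof.* If it stores a witness within $[t,n]$, let $\nu$ be the uniform mixture of the witness's blocks. All masses are at most $1/q$, and $d(\nu,\nu)\ge(1-1/h)\mu$. Lemma 5.7 finishes this case.

Otherwise, split an optimal solution $O$ into its stored items $S$ and its remaining items $U$. We may assume $U\ne\emptyset$. Let $E$ be the set of early items of $U$. For $o,o'\in O$, define
$$\psi(o,o')=\max\big\{0,\ d(o,o')-(1+2\epsilon)\mu-\mu\cdot\mathbf 1[\text{exactly one of }o,o'\text{ is in }E]\big\}.$$
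The indicator equals one on at most half of the ordered pairs. Hence
$$\frac1{k^2}\sum_{o,o'\in O}\psi(o,o')\ge\Big(1-\frac1k\Big)\frac{5\mu}2-(1+2\epsilon)\mu-\frac\mu2\ge(1-5\epsilon)\mu.\tag{1}$$

Sample $o_1,\dots,o_h$ independently and uniformly from $U$. Apply Lemma 5.5 to the set $A$ of sampled items, and put $Y(o)=\{o\}$ for $o\in S$. Then
$$d(Y(o),Y(o'))\ge\psi(o,o')\qquad\text{for all }o,o'\in S\cup A.\tag{2}$$
This is immediate if $o=o'$ or if both items are in $S$. If exactly one is in $S$, it follows from part 1 of the lemma and the triangle inequality. The remaining case is part 2.

Consider the distribution
$$\nu=\frac1k\sum_{o\in S}Y(o)+\frac{|U|}{kh}\sum_{i=1}^hY(o_i).$$
It is supported on at least $q\ge k$ stored items of $[t,n]$. Each mass is at most $1/k+1/q=(1+\epsilon)/k$.

Expand $d(\nu,\nu)$, apply (2), and take expectations. The function $\psi$ does not depend on the sample, and $(o_i,o_l)$ is uniform on $U\times U$ for $i\ne l$. Therefore
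$$\mathbb E\,d(\nu,\nu)\ge\frac1{k^2}\Big(\sum_{S\times S}\psi+2\sum_{S\times U}\psi+\Big(1-\frac1h\Big)\sum_{U\times U}\psi\Big)\ge(1-6\epsilon)\mu,$$
where the last step uses (1) and $\psi\ge0$. Apply Lemma 5.7 to a sample attaining this bound. ∎

It remains to find such a solution efficiently. Since only $O(k)$ items are stored, the offline instance is dense. We use the weak regularity lemma of Frieze and Kannan [12], made deterministic by the cut-norm algorithm of Alon and Naor [1].

**Fact 5.9.** *Fix $\theta>0$. Given an $N\times N$ matrix $G$ with entries in $[0,L]$, a deterministic polynomial-time algorithm finds a partition of the indices into $O_\theta(1)$ parts and a matrix $\tilde G$ that is constant on each product of two parts, such that $|\mathbf 1_S^\top(G-\tilde G)\mathbf 1_T|\le\theta LN^2$ for all index sets $S,T$.*

**Lemma 5.10.** *For fixed $C$ and $\epsilon$, remote-clique on at most $Ck$ points has a deterministic polynomial-time $(1-O(\epsilon))$-approximation.*

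*Proof.* Let $v$ be the optimum, and let $F(X)=\binom k2f(X)$ for a $k$-set $X$. By averaging and Markov's inequality, some optimal point $p$ has at least $k/2$ optimal points within distance $2v$. We try every $p$ and analyze this choice.

Let $R$ be the $(\lfloor\epsilon k\rfloor+1)$-st largest distance from $p$. If $R>2v$, take $\lfloor\epsilon k\rfloor+1$ points at distance at least $R$ and $\lceil k/2\rceil$ points within $2v$. Extending them to a solution shows that $\epsilon k\cdot\frac k2(R-2v)\le\frac{k^2}2v$. In either case, $R\le2v/\epsilon$.

Define
$$\xi(x)=\max\{0,d(x,p)-R\},\qquad G(x,y)=\max\{0,d(x,y)-\xi(x)-\xi(y)\}\in[0,2R],$$
$$F'(X)=(k-1)\sum_{x\in X}\xi(x)+\tfrac12\mathbf 1_X^\top G\,\mathbf 1_X.$$
A pair $\{x,y\}$ contributes $\max\{d(x,y),\xi(x)+\xi(y)\}$ to $F'$. By the triangle inequality, this equals $d(x,y)$ unless both $\xi(x)$ and $\xi(y)$ are positive. At most $\epsilon k$ points have positive $\xi$, so each point lies in at most $\epsilon(k-1)$ exceptional pairs. It follows that $(1-\epsilon)F'\le F\le F'$.

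Apply Fact 5.9 with $\theta=\epsilon^2/C^2$. Replacing $G$ by $\tilde G$ changes $F'(X)$ by at most $\epsilon^2k^2R\le2\epsilon k^2v$. The resulting objective can be maximized exactly in polynomial time: enumerate the number of points taken from each part, and take those with the largest $\xi$. The maximizer satisfies $F(X)\ge(1-\epsilon)\big(\binom k2v-4\epsilon k^2v\big)$. ∎

**Theorem 5.11.** *For every $k\ge2$, remote-clique has a deterministic sliding window algorithm with ratio $1/(2+\gamma_k)-\epsilon$ and space $2^{\mathrm{poly}(1/\epsilon)}k\log\Delta$ between operations. For fixed $\epsilon$, updates and queries take time $\mathrm{poly}(k)\log\Delta$, and a query uses $\mathrm{poly}(k)$ temporary words for the offline step.*

*Proof.* If $k<\epsilon^{-3}$, use Theorem 5.6. Its space and time per threshold are then bounded in terms of $\epsilon$ alone.

Otherwise, Lemmas 5.8 and 5.10 give servers with $\rho=\frac25(1-O(\epsilon))$, and $2/5\ge1/(2+\gamma_k)$. Lemma 5.2 and Theorem 3.3 bound the maintained state. For fixed $\epsilon$, each threshold has a constant number of nodes and blocks. Hence updates and the exhaustive searches in Relay take polynomial time. ∎

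**Corollary 5.12.** *The same algorithm has ratio $4/15-\epsilon$ for remote-bipartition and $1/5-\epsilon$ for remote-star.*

*Proof.* On every $k$-set, both objectives are at most the remote-clique value $f$, by averaging over bipartitions or over centers.

In any bipartition, the triangle inequality bounds the average distance within a side by twice the average distance across. So remote-bipartition is at least $f/(2-\gamma_k)$. Up to $\epsilon$, this gives the ratio $1/(4-\gamma_k^2)\ge4/15$.

Routing every pair through the center of a star shows that remote-star is at least $\frac k{2(k-1)}f\ge\gamma_kf$. Up to $\epsilon$, this gives the ratio $\gamma_k/(2+\gamma_k)\ge1/5$. ∎

## 6 Lower Bounds

We use the *distance-oracle model* of [8, 14]. Items are opaque, and the algorithm holds at most $s$ of them between arrivals. It can evaluate distances only among held items and the arriving item, and it can output only held items. A discarded item cannot be recovered. The algorithm may hold expired items, and its computation and other memory are unlimited. All algorithms in this paper fit this model, as do the diversity algorithms of [4].

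**Theorem 6.1.** *Let $k\ge2$ and $1\le s\le\sqrt w/(10k)$, and let $f$ be remote-edge or remote-clique. For every randomized distance-oracle algorithm holding at most $s$ items, there is a stream with distances in $\{1,2,3\}$ on which, with probability at least $4/5$, the algorithm fails to output a solution of value greater than $\mathrm{OPT}/(2+\gamma(f))$ for the final window.*

*Proof.* We start with remote-clique. Let $a=\lfloor k/2\rfloor$, $b=k-a$, $\ell=10ks$ and $T=10s$. A *segment* consists of $\ell$ consecutive items.

*The stream.* There are $T+1$ phases of $a$ segments each, followed by $b$ final segments. Choose $J$ uniformly from $\{1,\dots,T\}$. Append padding items until the window starts at the first item of phase $J$. Since $(T+1)a\ell+b\ell+k\le66k^2s^2\le w$, there are at least $k$ padding items.

Form $P$ by choosing one uniform item from each segment of phase $J$. Form $Q$ by choosing one uniform item from each final segment. All these choices are independent. Divide the items into four layers:

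- $L_0=P$;
- $L_1$ contains the other items of phases $1,\dots,J$;
- $L_2$ contains phases $J+1,\dots,T+1$;
- $L_3$ contains the final segments and the padding.

Join two items if they lie in equal or adjacent layers, unless both are in $P$ or both are in $Q$. Use the shortest-path metric of this graph. Distances within $P$ and within $Q$ are $2$, and distances between $P$ and $Q$ are $3$. The final window contains $P\cup Q$, so
$$\mathrm{OPT}\ge2+ab\Big/\binom k2=2+\gamma_k.$$

*The coupling.* Fix the algorithm's random bits. Consider a reference run on the $T+1$ phases in which all distances are $1$. This run is independent of $J$ and $P$. Define two bad events.

1. The reference run holds some item of $P$ at the end of that item's segment. This has probability at most $as/\ell$.
2. It holds some item of phase $J$ at the end of phase $T+1$. This has probability at most $s/T$.

Within the phases, every distance other than $1$ joins an item of $P$ to an item of a later segment. Unless the first event occurs, induction on time shows that the real run agrees with the reference run throughout the phases. If neither event occurs, the real run has discarded all of phase $J$ by the end of phase $T+1$.

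Next fix $J$ and $P$. Consider a second reference run on the whole stream, with the edges inside $Q$ restored. It is independent of $Q$. With probability at least $1-bs/\ell$, it discards each item of $Q$ by the end of that item's segment. In that case it agrees with the real run.

The three bad events have total probability at most $(a+b)s/\ell+s/T\le1/5$. Outside them, every held item of the final window lies in $(L_2\cup L_3)\setminus Q$. All distances in this set are $1$, so any feasible output has value $1$. Averaging over the random bits and the instances gives a fixed stream as claimed.

*Remote-edge.* Use the same construction with $a=b=1$. Place the last $k-2$ padding items at distance $3$ from every other item, which preserves the triangle inequality. Together with $P\cup Q$, they form a solution of value $3$. Outside the bad events, any feasible output contains at least two other items, and these are at distance $1$. ∎

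For fixed $\epsilon$, the number of items stored in Theorem 5.11 is also optimal for deterministic algorithms.

**Proposition 6.2.** *Let $g=\lfloor\log_8\Delta\rfloor$ and $w\ge gk$. Every deterministic distance-oracle algorithm with ratio at least $1/4$ for remote-clique holds at least $gk/16$ items on some stream.*

*Proof.* Present groups $G_1,\dots,G_g$ of $k$ items each, followed by padding, which forms $G_{g+1}$. Put distinct items of $G_i$ and $G_j$ at distance $8^{g+1-\min(i,j)}$. This is an ultrametric.

When the window starts at the first item of $G_i$, the group $G_i$ is optimal. A solution with $y$ items of $G_i$ has ratio at most $2y/k+1/8$. The algorithm must therefore output at least $k/16$ items of $G_i$. For every $i\le g$, this query occurs at time $gk$ or later, so all these items are held at time $gk$. ∎

## 7 Conclusion

Relays generalize mergeable summaries. In the distance-oracle model, with space independent of $w$, they give the best possible ratios for remote-edge and remote-clique up to $\epsilon$.

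Several questions remain. We do not know whether $1/3-\epsilon$ for remote-edge is possible with space nearly linear in $k$, or whether the dependence on $\epsilon$ for remote-clique can be made polynomial. For the other eight objectives, we have not determined the optimal ratios, and our $(1/3-\epsilon)$-approximation uses space superpolynomial in $k$.
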